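# Nonparametric Uncertainty Quantification for a Spectrally Normalized Network Trained on the Same Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic uncertainty methods fit a kernel estimate to the embeddings of the very data on which the network was trained, whereas their theory treats these embeddings as an independent sample. This paper determines when such reuse is harmless, for arbitrary training procedures and arbitrary widths. First, we show that the usual justification, the bi-Lipschitz property, is insufficient: the coverage of the uncertainty intervals can tend to zero. We then prove that spectral normalization gives more. A normalized ReLU network of fixed depth has, on average, exactly one and a half derivatives, however wide it is. For $N$ inputs of dimension $d\ge5$, this yields a sharp threshold: the intervals are valid if the kernel averages over polynomially fewer than $N^{1/(d-2)}$ points, and can fail if it averages over polynomially more. With a smooth activation, reuse is asymptotically free. We also obtain convergence rates, matching up to logarithms, in all three settings.

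## 1 Introduction

A classifier that may pass difficult cases to a human needs to know how likely each of its predictions is to be wrong. Deterministic uncertainty methods [1–4] obtain this information from one network, by comparing the embedding of a query with the embeddings of the training data. Among them, Nonparametric Uncertainty Quantification (NUQ) of Kotelevskii et al. [1] has an explicit statistical meaning. A Nadaraya–Watson estimate supplies the *aleatoric* uncertainty, and the standard error from its central limit theorem supplies the *epistemic* uncertainty.

That limit theorem, like the consistency theorem in [1], assumes independent observations. In the actual method, the network has already seen every label and may have placed each embedding accordingly. The only restriction on it is spectral normalization [5], used in [1, 3, 4] with the aim of making the embedding bi-Lipschitz. It has not been known whether this restriction preserves the statistical meaning of the output.

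In this work, we answer the question with no assumption on the training algorithm. The learned embedding need not converge or be stable, and its width may grow arbitrarily fast. Let $h$ be the bandwidth and $Nh^d=N^\kappa$ the effective number of neighbours. For $d\ge5$, the worst case over training procedures is as follows.

| Bi-Lipschitz embedding | Intervals are valid for | Best $L^1$ rate, up to logarithms |
|---|---|---|
| Arbitrary | no $\kappa$ | $N^{-1/(2d)}$ |
| Spectrally normalized, ReLU | $\kappa<1/(d-2)$ | $N^{-9/(10d)}$ |
| Spectrally normalized, smooth activation | $\kappa<4/(d+4)$ | $N^{-2/(d+4)}$ |

Every exponent is sharp. The last row is the classical one for fixed features.

The **contributions** of this paper are the following.

1. We prove a width-independent regularity theorem for spectrally normalized ReLU networks. It also determines their Rademacher complexity up to logarithms, see Section 3.
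2. We find the range of bandwidths in which NUQ has asymptotically exact coverage under data reuse and covariate shift, see Theorem 4.1.
3. We find the convergence rate of NUQ with the training of the embedding taken into account, see Theorem 4.2.

## 2 Uncertainty Quantification on a Learned Embedding

### 2.1 Training and Test Distributions

We observe i.i.d. pairs $\mathcal D=\{(X_i,Y_i)\}_{i=1}^N$ in $\mathcal X\times\{0,1\}$, where $\mathcal X=[0,1]^d$ and $d\ge3$. Put $\eta(x)=\mathbb P(Y=1\mid X=x)$.

**Assumption 2.1.** The density $p$ of $X$ is Lipschitz and positive on $\mathcal X$. The function $\eta$ is twice continuously differentiable on $\mathcal X$, with values in $(0,1)$.

Test data have the same $\eta$. The distribution $\mathbb P_{\rm test}$ of their inputs may have any density on $\mathcal X$. Throughout, $k=Nh^d=N^\kappa$ for a fixed $\kappa\in(0,1)$.

### 2.2 Pointwise Risk and Its Confidence Interval

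Let $K(u)=e^{-|u|^2/2}$. For an embedding $\phi$, put $K_x^\phi(y)=K\big((\phi(y)-\phi(x))/h\big)$ and

$$
\hat\eta_\phi(x)=\frac{\sum_iY_iK_x^\phi(X_i)}{\sum_iK_x^\phi(X_i)},\qquad
\hat\tau_\phi^2(x)=\frac{2^{-d/2}\,\hat\eta_\phi(x)(1-\hat\eta_\phi(x))}{\sum_iK_x^\phi(X_i)},\qquad
T_\phi=\frac{\hat\eta_\phi-\eta}{\hat\tau_\phi}.
$$

These are the NUQ estimates, with the kernel constant computed in the dimension $d$ of the data. We set $T_\phi=\infty$ if $\hat\tau_\phi=0$.

Let $\mathcal R(x)$ be the probability, given $\mathcal D$, that the prediction $\mathbb 1\{\hat\eta_\phi(x)\ge1/2\}$ is wrong at $x$. NUQ reports the aleatoric uncertainty $\hat{\mathbf U}_a=\min\{\hat\eta_\phi,1-\hat\eta_\phi\}$. For either prediction, $|\mathcal R-\hat{\mathbf U}_a|=|\hat\eta_\phi-\eta|$. Hence the interval $\hat{\mathbf U}_a(x)\pm z\hat\tau_\phi(x)$ contains the true risk exactly when $|T_\phi(x)|\le z$.

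### 2.3 Three Classes of Embeddings

A *network* is a composition of $\ell$ blocks

$$
z\mapsto Uz+V\sigma(Wz+b)+b',\qquad \|U\|,\|V\|,\|W\|\le B,
$$

where $\|\cdot\|$ is the spectral norm and $\sigma$ acts coordinatewise. The biases, the widths and the output dimension are unrestricted. This covers fully connected, convolutional and residual layers.

Fix $\ell\ge2$, $B\ge1$ and $L>1$. We consider three classes, each of which contains the identity.

- $\mathcal F_1$ consists of all maps into Euclidean spaces with $L^{-1}|x-y|\le|\phi(x)-\phi(y)|\le L|x-y|$ on $\mathcal X$.
- $\mathcal F_{3/2}$ consists of the networks in $\mathcal F_1$ with $\sigma(t)=t_+$.
- $\mathcal F_3$ consists of the networks in $\mathcal F_1$ with a fixed activation whose first three derivatives are bounded, such as softplus, GELU or tanh.

The index $s$ of $\mathcal F_s$ will be the smoothness used in the analysis, and we write $\bar s=\min\{s,2\}$. A *training rule* selects $\phi\in\mathcal F_s$ as a function of $\mathcal D$.

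Constants $c,C$ may depend on $d,\ell,B,L,\sigma,\kappa$ and the distribution. They never depend on $N$, $\phi$ or the widths. We write $a\lesssim b$ for $a\le Cb\log^CN$. Suprema over $\phi$ may be read in the sense of outer probability.

## 3 Regularity of Spectrally Normalized Networks

For a Lipschitz map $g$ with Jacobian $Dg$, define

$$
\operatorname{osc}(g,E)=\operatorname*{ess\,sup}_{y,z\in E}\|Dg(y)-Dg(z)\|_F .
$$

For a general Lipschitz map, this quantity can be of order one on every ball $\mathcal B(x,\delta)$. The Jacobian of a wide ReLU network can also jump inside every such ball. Nevertheless, spectral normalization makes its oscillation small on most of them.

**Theorem 3.1.** *For every ReLU network $\phi$ on $\mathbb R^d$ and every $0<\delta\le1$,*

$$
\Big(\int_{\mathcal X}\operatorname{osc}\big(\phi,\mathcal B(x,\delta)\big)^2dx\Big)^{1/2}\le\big(C_dB^2\log(2/\delta)\big)^{\ell}\sqrt\delta ,
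$$

*where $C_d$ depends only on $d$.*

The exponent $1/2$ is attained with two blocks. Fix a nonzero smooth function $\chi$ with values in $[0,1]$ and compact support in $(0,1)^d$. For a cube $Q=x_Q+[0,\delta)^d$ with $x_Q\in\delta\mathbb Z^d$, put $\chi_Q(x)=\chi((x-x_Q)/\delta)$.

**Proposition 3.2.** *For every $\varepsilon>0$ there is $c_0>0$ with the following property. For all $0<\delta\le1$ and $a_Q\in[-1,1]$, the function $c_0\delta^{3/2}\sum_Qa_Q\chi_Q$ is a uniform limit on $\mathcal X$ of $\varepsilon$-Lipschitz functions $\tilde f$ such that both $\tilde f$ and $x\mapsto x+\tilde f(x)e_1$ are ReLU networks with two blocks and $B=1$.*

Together, these results determine the capacity that spectral normalization leaves to a network.

**Corollary 3.3.** *Let $p$ be as in Assumption 2.1, and let $\epsilon_i$ be independent random signs. With the supremum taken over scalar ReLU networks with $f(0)=0$,*

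$$
cN^{-3/(2d)}\le\mathbb E\sup_f\frac1N\sum_{i=1}^N\epsilon_if(X_i)\lesssim N^{-3/(2d)}.
$$

The corresponding order for Lipschitz functions is $N^{-1/d}$ [6]. All proofs are in the Supplementary Material (SM).

## 4 Validity and Convergence Rates of NUQ under Data Reuse

Training inputs are about $N^{-1/d}$ apart. A map of smoothness $s$ can therefore move each of them by $N^{-s/d}$ according to its label. This changes the kernel weights by a relative amount $N^{-s/d}/h$, and the changes can accumulate instead of cancelling. Our main theorem shows that training can do no further harm to coverage: what matters is whether this term and the bias $h^{\bar s}$ are below the standard error $k^{-1/2}$.

Let $\Phi$ be the standard normal distribution function, and put

$$
\kappa_s=\min\Big\{\frac{2(s-1)}{d-2},\ \frac{2\bar s}{d+2\bar s}\Big\}.
$$

**Theorem 4.1.** *Let $s\in\{1,3/2,3\}$, and consider distributions satisfying Assumption 2.1.*

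1. *If $\kappa<\kappa_s$, then for every distribution and every $\mathbb P_{\rm test}$,*
$$
\sup_{\phi\in\mathcal F_s}\ \sup_{t\in\mathbb R}\ \big|\mathbb P_{\rm test}\{x:T_\phi(x)\le t\}-\Phi(t)\big|\to0\quad\text{in probability.}\tag{1}
$$
2. *If $\kappa>\kappa_s$, then (1) fails for some distribution, even without covariate shift.*
3. *If $s\in\{1,3/2\}$ and $\frac{2(s-1)}{d-2}<\kappa<\frac4{d+4}$, there is a training rule such that $\mathbb P_{\rm test}\{|T_\phi|\le z\}\to0$ in probability, for every distribution, every $\mathbb P_{\rm test}$ and every $z$.*
4. *If $\phi\in\mathcal F_{3/2}$ is chosen independently of $\mathcal D$, the convergence in (1) holds for this $\phi$ whenever $\kappa<3/(d+3)$.*

Thus, below the threshold, $\hat{\mathbf U}_a\pm z_{1-\beta/2}\hat\tau_\phi$ covers the pointwise risk on a fraction $1-\beta+o_P(1)$ of test inputs, however the network was trained. Parts 3 and 4 isolate the effect of reuse. For ReLU networks with $d\ge5$, there are bandwidths at which a fresh sample gives exact coverage, while the training sample can give coverage zero.

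**Theorem 4.2.** *Let $s\in\{1,3/2,3\}$. Under Assumption 2.1,*

$$
\mathbb E\sup_{\phi\in\mathcal F_s}\int_{\mathcal X}|\hat\eta_\phi-\eta|\,dx\ \lesssim\ r_N:=h^{\bar s}+\frac1{\sqrt{Nh^d}}+\frac{N^{-s/d}}h .
$$

*For some distribution satisfying the assumption, the left side is at least $cr_N$ for large $N$.*

Optimizing over $\kappa$ gives the rates in the table. For ReLU networks with $d\in\{3,4\}$, the rate is $N^{-3/(2d+6)}$. Smooth networks attain the minimax rate $N^{-2/(d+4)}$ for twice differentiable regression functions [7].

**Intrinsic dimension.** Suppose that the network receives $\iota(X)$, where $\iota:\mathbb R^d\to\mathbb R^D$ has bounded derivatives of orders one to three. The upper bounds hold for $\phi\circ\iota$ with the same proofs, starting the induction over blocks from $\iota$. Thus $d$ can be read as the dimension of the data surface, and the bi-Lipschitz condition is needed only on that surface.

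## 5 Related Work

The bi-Lipschitz rationale for deterministic uncertainty comes from DUQ [2], SNGP [3] and DDU [4]. Smith et al. [8] point out that it cannot hold globally for a network that reduces dimension. Our negative results apply even when it does hold. Kotelevskii et al. [1] prove consistency and ask for a precise rate. Finite-sample bounds for related kernel procedures appear in [9, 10]. These analyses treat the features as fixed.

In statistics, kernel estimates have been analysed uniformly over bandwidths [11] and with estimated covariates [12]. The theory of Mammen, Rothe and Schienle [12] is the closest to Section 4. It requires the first stage to converge at a given rate and to satisfy an entropy condition of Donsker type. We assume no convergence, and Corollary 3.3 shows that normalized ReLU networks are not a Donsker class when $d>3$. Cross-fitting [13] avoids reuse, at the cost of training several models.

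Norm-based generalization bounds [14, 15] involve the width or a second matrix norm. Vardi, Shamir and Srebro [16] show that, when the input dimension may grow, spectral norms alone control capacity for sufficiently smooth activations but not for ReLU. Their use of the ReLU kink with random signs is the model for the second block in Proposition 3.2. The first block uses a known ridge-function representation [17, 18].

The exponent $3/2$ has a classical source. Bourdaud and Meyer [19] and Oswald [20] showed that $u\mapsto|u|$ is bounded on the Sobolev space $H^s$ for $0\le s<3/2$. We borrow from that theory the idea of exploiting the zero mean of $u'$ between zeros of $u$. We add two ingredients. First, quadratic smoothness estimates can be summed over neurons and pass through a matrix at the cost of its spectral norm. Second, we control the supremum over each small ball. A Sobolev bound would not suffice, because it allows narrow spikes at the training inputs.

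## 6 Conclusions

Spectral normalization can justify fitting NUQ to the training embeddings, but the justification needs smoothness beyond the Lipschitz property. ReLU networks have an extra half derivative, which protects a limited range of bandwidths. Smooth activations protect the whole classical range.

The results are asymptotic, and their constants grow with depth and dimension. They concern queries within the training support and leave the critical case $\kappa=\kappa_s$ open. The lower bounds use specially designed training rules, so they do not show that gradient descent behaves this badly.

## References

[1] N. Kotelevskii et al. Nonparametric uncertainty quantification for single deterministic neural network. NeurIPS, 2022.

[2] J. van Amersfoort, L. Smith, Y. W. Teh, Y. Gal. Uncertainty estimation using a single deep deterministic neural network. ICML, 2020.

[3] J. Liu et al. Simple and principled uncertainty estimation with deterministic deep learning via distance awareness. NeurIPS, 2020.

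[4] J. Mukhoti et al. Deep deterministic uncertainty: a simple baseline. arXiv:2102.11582.

[5] T. Miyato et al. Spectral normalization for generative adversarial networks. ICLR, 2018.

[6] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. Ann. Math. Statist., 1969.

[7] C. J. Stone. Optimal global rates of convergence for nonparametric regression. Ann. Statist., 1982.

[8] L. Smith et al. Can convolutional ResNets approximately preserve input distances? A frequency analysis perspective. arXiv:2106.02469.

[9] F. Noskov, A. Fishkov, M. Panov. Selective nonparametric regression via testing. ACML, 2023.

[10] S. Murali, C. R. Rojas, D. Baumann. Computationally lightweight classifiers with frequentist bounds on predictions. arXiv:2603.22128.

[11] U. Einmahl, D. M. Mason. Uniform in bandwidth consistency of kernel-type function estimators. Ann. Statist., 2005.

[12] E. Mammen, C. Rothe, M. Schienle. Nonparametric regression with nonparametrically generated covariates. Ann. Statist., 2012.

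[13] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econom. J., 2018.

[14] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. NeurIPS, 2017.

[15] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

[16] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.

[17] F. Bach. Breaking the curse of dimensionality with convex neural networks. JMLR, 2017.

[18] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.

[19] G. Bourdaud, Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. J. Funct. Anal., 1991.

[20] P. Oswald. On the boundedness of the mapping $f\to|f|$ in Besov spaces. Comment. Math. Univ. Carolin., 1992.

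# Supplementary Material

For dyadic $\delta\le1$, let $\mathcal Q_\delta$ be the partition of $\mathcal X$ into cubes of side $\delta$.

## A Regularity of ReLU Networks

### A.1 Proof of Theorem 3.1

Constants in this subsection depend only on $d$. For a Lipschitz map $g=(g_j)$, define

$$
\Omega_\delta(g)^2=\sum_{Q\in\mathcal Q_\delta}|Q|\operatorname{osc}(g,Q)^2,\qquad
[g]_n=\operatorname*{ess\,sup}_{\mathcal X}\|Dg\|_F+\max_{\delta\ge2^{-n}}\frac{\Omega_\delta(g)}{\sqrt\delta}.
$$

This is a seminorm, $[\mathrm{id}]_n=\sqrt d$, and $[Wg+b]_n\le\|W\|\,[g]_n$. We will prove that

$$
[g_+]_n\le C(n+1)[g]_n. \tag{2}
$$

**Reduction to a typical point of each cube.** Fix $Q\in\mathcal Q_\delta$ with $\delta\ge2^{-n}$, and put $o=\operatorname{osc}(g,Q)$. For almost all $y,z\in Q$, the $j$th row of $Dg_+(y)-Dg_+(z)$ is

$$
\mathbb 1\{g_j(y)>0\}\big(\nabla g_j(y)-\nabla g_j(z)\big)+\big(\mathbb 1\{g_j(y)>0\}-\mathbb 1\{g_j(z)>0\}\big)\nabla g_j(z).
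$$

The first terms form a matrix of Frobenius norm at most $o$. The remainders $r_j=g_j(y)-g_j(z)-\nabla g_j(z)\cdot(y-z)$ satisfy $\sum_jr_j^2\le d\delta^2o^2$. If the two indicators differ, then

$$
|g_j(z)|\le|g_j(y)-g_j(z)|\le\sqrt d\,\delta|\nabla g_j(z)|+|r_j|.
$$

So either $|\nabla g_j(z)|\le|r_j|/(\sqrt d\,\delta)$ or $|g_j(z)|\le2\sqrt d\,\delta|\nabla g_j(z)|$. Consequently $\|Dg_+(y)-Dg_+(z)\|_F\le2o+\Lambda(z)$, where

$$
\Lambda^2=\sum_j|\nabla g_j|^2\,\mathbb 1\{|g_j|\le2\sqrt d\,\delta|\nabla g_j|\}.
$$

The bound does not depend on $y$. Hence $\operatorname{osc}(g_+,Q)\le4o+2\Lambda(z)$ for almost every $z\in Q$, and

$$
\Omega_\delta(g_+)\le4\Omega_\delta(g)+2\|\Lambda\|_{L^2(\mathcal X)}. \tag{3}
$$

**Reduction to lines.** Considering the largest partial derivative of each $g_j$ gives

$$
\Lambda^2\le d\sum_{a=1}^d\sum_j(\partial_ag_j)^2\,\mathbb 1\{|g_j|\le2d\delta|\partial_ag_j|\}.
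$$

Apply Lemma A.1 below to each $g_j$ on each line in direction $e_a$. For almost every line, the variances of $\partial_ag_j$ on its intersection with a cube $Q\in\mathcal Q_r$ sum over $j$ to at most $\operatorname{osc}(g,Q)^2$. The lines meeting $Q$ have measure $r^{d-1}$. Integration over the lines therefore yields

$$
\|\Lambda\|_2^2\le C(n+1)\delta\Big(\operatorname*{ess\,sup}\|Dg\|_F^2+\sum_{r\ge\delta}\frac{\Omega_r(g)^2}r\Big)\le C(n+1)^2\delta\,[g]_n^2,
$$

where the sum is over dyadic $r$. With (3) and $\|Dg_+\|_F\le\|Dg\|_F$, this proves (2).

**Induction.** Each block multiplies the seminorm by at most $CB^2(n+1)$. Thus, for dyadic $\delta$,

$$
\Omega_\delta(\phi)\le\big(CB^2\log(2/\delta)\big)^\ell\sqrt\delta. \tag{4}
$$

The same bound holds on every translate of $\mathcal X$. For arbitrary $\delta\le1/8$, choose a dyadic $r\in[4\delta,8\delta)$. Every ball of radius $\delta$ lies in a cube of one of the $2^d$ grids $r\mathbb Z^d+v$ with $v\in\{0,r/2\}^d$. Applying (4) on a bounded number of translates of $\mathcal X$ proves the theorem. For $\delta>1/8$, the bound on $\|D\phi\|_F$ suffices. ∎

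**Lemma A.1.** *Let $u$ be Lipschitz on $[0,1]$, let $\delta=2^{-n}$, and let $\lambda$ be a positive integer. For a dyadic interval $J$, let $m_J$ and $v_J^2$ be the mean and variance of $u'$ under the uniform distribution on $J$. Then*

$$
\int_0^1(u')^2\,\mathbb 1\{|u|\le\lambda\delta|u'|\}\le C_\lambda(n+1)\,\delta\Big(m_{[0,1]}^2+\sum_{|J|\ge\delta}v_J^2\Big).
$$

*Proof.* Put $\lambda'=2\lambda+2$. Let $I$ be a dyadic interval of length $\delta$ with left endpoint $t_I$. Call it *active* if $|u(t_I)|\le\lambda'\delta|m_I|$.

Every $I$ contributes at most $\delta(m_I^2+v_I^2)$ to the integral, which is at most $2\delta v_I^2$ if $|m_I|\le v_I$. If $|m_I|>v_I$ and $I$ is not active, then $|u|>2\lambda\delta|m_I|$ on $I$. The indicator then forces $|u'|\le2|u'-m_I|$, so the contribution is at most $4\delta v_I^2$. It remains to bound the sum of $m_I^2$ over active intervals.

Split these intervals into classes according to $t_I/\delta$ modulo $4\lambda'$. Let $I<I'$ be consecutive members of one class. Let $\Gamma$ be the path between them in the dyadic tree, and put $S=\sum_{J\in\Gamma}v_J$.

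The mean on either half of $J$ differs from $m_J$ by at most $v_J$. So every member of $\Gamma$, and every half of a member, has mean within $2S$ of $m_I$. The interval $[t_I,t_{I'})$ is a disjoint union of such intervals and has length at least $4\lambda'\delta$. Therefore

$$
4\lambda'\delta\,(|m_I|-2S)\le|u(t_{I'})-u(t_I)|\le\lambda'\delta\,(2|m_I|+2S).
$$

It follows that $|m_I|\le5S$, and so $m_I^2\le25(2n+1)\sum_{J\in\Gamma}v_J^2$.

Within one class, a node $J$ lies on at most three of these paths: one entering from its left, one leaving to its right, and one whose top node is $J$. For the last member of each class, use $|m_I|\le|m_{[0,1]}|+\sum_{J\supset I}v_J$ and Cauchy–Schwarz. Summation completes the proof. ∎

### A.2 Proof of Proposition 3.2

**First block.** For real $u\in C_c^\infty(\mathbb R^d)$, Fourier inversion in polar coordinates gives

$$
u(x)=\int_{S^{d-1}}q_\theta(\theta\cdot x)\,d\theta,\qquad q_\theta(t)=\frac1{2(2\pi)^d}\int_{\mathbb R}\hat u(r\theta)|r|^{d-1}e^{irt}dr.
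$$

By Taylor's formula at $-\sqrt d$, for $x\in\mathcal X$,

$$
u(x)=\beta_0+\beta\cdot x+\int_{S^{d-1}}\int_{-\sqrt d}^{\sqrt d}q''_\theta(t)(\theta\cdot x-t)_+\,dt\,d\theta,\qquad\beta=\int q'_\theta(-\sqrt d)\,\theta\,d\theta .
$$

All coefficients depend linearly on $u$. Plancherel's identity and $\|q'_\theta\|_\infty^2\le\|q'_\theta\|_2^2+\|q''_\theta\|_2^2$ give

$$
|\beta|^2+\iint(q_\theta'')^2\le C\|u\|^2_{H^{(d+3)/2}}\le C\|u\|_{L^2}\|u\|_{H^{d+3}}. \tag{5}
$$

Put $u_Q=\delta^{3/2}\chi_Q$ for the $n$ cubes meeting $\mathcal X$. Their supports are disjoint. For $u=\sum_Q\alpha_Qu_Q$, the right side of (5) is thus at most $C\delta^{3+d}\delta^{-(d+3)}|\alpha|^2=C|\alpha|^2$.

Partition $S^{d-1}\times[-\sqrt d,\sqrt d]$ into small cells $E_j$ and pick $(\theta_j,t_j)\in E_j$. Use the neurons $|E_j|^{1/2}(\theta_j\cdot x-t_j)_+$ with outgoing weights $|E_j|^{-1/2}\int_{E_j}q''$. Add the neurons $(x_a)_+$ with outgoing weights $\beta_a$. Take one output for each $u_Q$.

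The incoming matrix has bounded Frobenius norm. By Cauchy–Schwarz and (5), the outgoing matrix satisfies $|V^\top\alpha|\le C|\alpha|$. As the partition is refined, the output converges uniformly on $\mathcal X$ to $v(x)=(u_Q(x))_Q$.

**Second block.** Let $O$ be the $2^n\times n$ matrix with rows $2^{-n/2}\epsilon$, $\epsilon\in\{\pm1\}^n$. It is an isometry. If $w\ge0$ has at most one nonzero entry, then $2^{-n/2}\mathbf 1^\top(Ow)_+=\frac12\sum_Qw_Q$. Apply this to the vectors $((a_Q)_+v_Q)_Q$ and $((-a_Q)_+v_Q)_Q$, and subtract. This gives $\frac12\sum_Qa_Qu_Q$ with matrices of norm at most $\sqrt2$.

Finally, multiply the four matrices by a small constant and rescale the biases accordingly. By homogeneity, this only multiplies the output by a constant $c_0$. All norms become at most one, and their product at most $\varepsilon$. The skip matrices $U$ can carry $x$ through both blocks. ∎

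## B Upper Bounds under Data Reuse

### B.1 Preliminaries

We take $N$ large. Write $\nu(F)=\sum_iF(X_i,Y_i)-N\int F\,d\mathbb P$, and let $\zeta$ stand for either $1$ or $Y$. Define

$$
A_\phi(x)=\frac1k\sum_i(Y_i-\eta(x))K_x^\phi(X_i),\qquad D_\phi(x)=\frac1k\sum_iK_x^\phi(X_i),
$$

$$
b_\phi(x)=h^{-d}\int_{\mathcal X}(\eta(y)-\eta(x))K_x^\phi(y)p(y)\,dy .
$$

Then

$$
\hat\eta_\phi-\eta=\frac{A_\phi}{D_\phi},\qquad A_\phi(x)=b_\phi(x)+\frac{\nu\big((Y-\eta(x))K_x^\phi\big)}k,\qquad T_\phi=\frac{\sqrt k\,A_\phi}{\sqrt{2^{-d/2}\hat\eta_\phi(1-\hat\eta_\phi)D_\phi}}. \tag{6}
$$

Let $\delta_0$ be dyadic with $N^{-1/d}\le\delta_0<2N^{-1/d}$. There is an event $\mathcal G$ of probability at least $1-1/N$ on which

$$
|\nu(\zeta P\mathbb 1_Q)|\le C\sqrt{N|Q|}\,\log N\,\sup_Q|P| \tag{7}
$$

for all dyadic $Q$ of side at least $\delta_0$ and all polynomials $P$ of degree at most $d$. To see this, apply Bernstein's inequality to the monomials in the rescaled coordinates of each of the $O(N)$ cubes. Then use a union bound and the equivalence of norms on polynomials.

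On $\mathcal G$, every dyadic cube with side in $[h,2h)$ contains between $ck$ and $Ck$ inputs. The bi-Lipschitz condition then gives

$$
c\le D_\phi(x)\le C\qquad\text{for all }x\in\mathcal X,\ \phi\in\mathcal F_1. \tag{8}
$$

For a smooth activation, the $j$th derivative of $z\mapsto\sigma(z)$ in directions $v_1,\dots,v_j$ is the entrywise product of $\sigma^{(j)}(z),v_1,\dots,v_j$. Its norm is at most $\|\sigma^{(j)}\|_\infty\prod_i|v_i|$. Hence maps in $\mathcal F_3$ have three derivatives bounded independently of the widths.

Let $\mathcal M$ be the set of symmetric $d\times d$ matrices with eigenvalues in $[1/(4L^2),4L^2]$. For $M\in\mathcal M$, put $K_x^M(y)=\exp\big(-(y-x)^\top M(y-x)/(2h^2)\big)$. Set $R=h\log N$. Outside $\mathcal B(x,R)$, both $K_x^\phi$ and $K_x^M$ are at most $e^{-c\log^2N}$. These tails contribute less than any power of $N$ to the estimates below, and we omit them.

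**Lemma B.1.** *The following holds on $\mathcal G$ for every $\phi\in\mathcal F_s$. For $x$ in a measurable set $E\subset\mathcal X$, let $f_x$ be either $K_x^\phi$ or $K_x^\phi-K_x^{M(x)}$ with $M(x)\in\mathcal M$. Suppose that $\sup|f_x|\le\theta$. If $\delta_1=\gamma h$ is dyadic and $\delta_0\le\delta_1\le h$, then*

$$
\int_E\frac{|\nu(\zeta f_x)|}k\,dx\lesssim\frac{\theta\gamma^{-d/2}+\gamma+h^{s-1}}{\sqrt k}+\frac{N^{-s/d}}h .
$$

The lemma is proved in Section B.4.

### B.2 Proof of the Upper Bound in Theorem 4.2

Lemma B.1 with $\theta=1$ and $\gamma\in(1/2,1]$ gives, on $\mathcal G$,

$$
\int_{\mathcal X}k^{-1}|\nu(\zeta K_x^\phi)|\,dx\lesssim k^{-1/2}+N^{-s/d}/h. \tag{9}
$$

Next we show that

$$
\int_{\mathcal X}|b_\phi|\lesssim h^{\bar s}. \tag{10}
$$

We always have $|b_\phi|\le Ch$. This settles $s=1$, and shows that points within $R$ of the boundary contribute $\lesssim h^2$.

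For $s>1$ and almost every remaining $x$, take $M=D\phi(x)^\top D\phi(x)\in\mathcal M$. Since $K$ is 1-Lipschitz,

$$
|K_x^\phi-K_x^M|\le(R/h)\operatorname{osc}(\phi,\mathcal B(x,R))\quad\text{on }\mathcal B(x,R).
$$

Also $(\eta(y)-\eta(x))p(y)=p(x)\nabla\eta(x)\cdot(y-x)+O(|y-x|^2)$, and the linear term integrates to zero against $K_x^M$. Thus $|b_\phi(x)|\lesssim h^2+h\operatorname{osc}(\phi,\mathcal B(x,R))$. Now (10) follows from Theorem 3.1 if $s=3/2$, and from the bounded second derivative if $s=3$.

Combine (6) and (8)–(10). The complement of $\mathcal G$ adds at most $1/N$ to the expectation. ∎

### B.3 Proof of Theorem 4.1, Parts 1 and 4

Here $s>1$. The condition $\kappa<\kappa_s$ says that $\sqrt k\,h^{\bar s}$ and $\sqrt k\,N^{-s/d}/h$ are negative powers of $N$.

**Step 1: freezing the Jacobian on large cubes.** Take a dyadic $\Delta$ of order $\sqrt h$. Call $S\in\mathcal Q_\Delta$ *good* if $\operatorname{osc}(\phi,S)\le h^{1/8}$. We have $\Omega_\Delta(\phi)^2\lesssim\Delta$, by (4) or by smoothness. So the other cubes have total volume $\lesssim h^{1/4}$.

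On a good cube, let $J_S$ be the mean Jacobian and put $M_S=J_S^\top J_S$. This matrix belongs to $\mathcal M$, because the singular values of $D\phi$ lie in $[1/L,L]$. On the other cubes put $M_S=I$. Write $M(x)=M_S$ for $x\in S$.

Let $E$ be the set of $x$ for which $\mathcal B(x,R)$ lies in a good cube. Then $|\mathcal X\setminus E|\to0$ uniformly in $\phi$, and

$$
\sup|K_x^\phi-K_x^{M(x)}|\lesssim h^{1/8}\qquad(x\in E). \tag{11}
$$

Define

$$
Z_M(x)=\frac{\nu\big((Y-\eta(x))K_x^M\big)}{\sqrt k},\qquad\tilde Z_M(x)=\frac{Z_M(x)}{\sqrt{\eta(x)(1-\eta(x))\,p(x)\,\pi^{d/2}(\det M)^{-1/2}}}.
$$

Apply Lemma B.1 to the difference in (11), with $\gamma$ of order $N^{-\varepsilon}$. Choose $\varepsilon>0$ so small that $\gamma h\ge\delta_0$ and $h^{1/8}\gamma^{-d/2}$ decays like a power of $N$. Together with (10), this gives

$$
\int_E\big|\sqrt k\,A_\phi(x)-Z_{M(x)}(x)\big|\,dx\to0 \tag{12}
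$$

on $\mathcal G$, uniformly in $\phi$. By (9) and (11), $D_\phi(x)-p(x)(2\pi)^{d/2}(\det M(x))^{-1/2}$ tends to zero in $L^1(E)$ with the same uniformity. So does $\hat\eta_\phi-\eta$, by Section B.2. Hence (6) gives, on $\mathcal G$,

$$
T_\phi(x)=(1+o(1))\,\tilde Z_{M(x)}(x)+o(1), \tag{13}
$$

where both errors tend to zero in Lebesgue measure, uniformly in $\phi$. The training rule now enters only through one matrix per cube.

**Step 2: one matrix cannot affect many queries.** Let $\psi$ be Lipschitz with compact support, and put

$$
\Xi_S=\sup_{M\in\mathcal M}\Big|\frac1{|S|}\int_S\psi(\tilde Z_M(x))\,dx-\int\psi\,d\Phi\Big|.
$$

We claim that $\max_S\mathbb E\,\Xi_S\to0$.

Fix $M$. Let $x_N,x_N'$ be any points at least $2R$ apart and at least $R$ from the boundary of $\mathcal X$. The vector $(\tilde Z_M(x_N),\tilde Z_M(x_N'))$ is a sum of independent centred vectors of size $O(k^{-1/2})$. Its covariance tends to the identity, since $h^{-d}\int_{\mathbb R^d}(K_x^M)^2=\pi^{d/2}(\det M)^{-1/2}$ and the two kernels have negligible overlap. By Lindeberg's theorem, it converges to a standard bivariate normal vector.

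All but a fraction $O(R/\Delta)$ of the pairs in $S\times S$ are of this type. So, for fixed $M$, the expression inside the supremum tends to zero in $L^2$, uniformly in $S$.

Each derivative of $\tilde Z_M(x)$ in $M$ is a centred sum of the same form, with the kernel multiplied by a polynomial in $(X_i-x)/h$. Its second moment is bounded uniformly in $N,x,M$. The Sobolev embedding on the finite-dimensional convex body $\mathcal M$ gives $\mathbb E\sup_M|\nabla_M\tilde Z_M(x)|\le C$. Replacing $\mathcal M$ by a finite $\varepsilon'$-net therefore changes $\mathbb E\,\Xi_S$ by at most $C\varepsilon'\operatorname{Lip}(\psi)$. This proves the claim.

**Step 3: averaging over test inputs.** The averages of the test density over the cubes of $\mathcal Q_\Delta$ converge to that density in $L^1$. Thus, by (13), on $\mathcal G$,

$$
\sup_\phi\Big|\int\psi(T_\phi)\,d\mathbb P_{\rm test}-\int\psi\,d\Phi\Big|\le\sum_S\mathbb P_{\rm test}(S)\,\Xi_S+o(1).
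$$

The right side tends to zero in probability. Since $\Phi$ is continuous, finitely many functions $\psi$ control the distance in (1) to any prescribed accuracy. This proves part 1.

For part 4, condition on $\phi$. By (11), the variance of $k^{-1/2}\nu\big(\zeta(K_x^\phi-K_x^{M(x)})\big)$ is $\lesssim h^{1/4}$ for $x\in E$. So (12) holds in probability as soon as $\sqrt k\,h^{3/2}$ is a negative power of $N$, that is, when $\kappa<3/(d+3)$. The rest of the proof is unchanged. ∎

### B.4 Proofs of Lemma B.1 and the Upper Bound in Corollary 3.3

For a bounded function $f$, let $\mathcal E_Q(f)$ be the error of its best uniform approximation on $Q$ by polynomials of degree at most $d$. Telescope these approximations from scale $\delta_1$ down to $\delta_0$, and apply (7) to each difference. The remainder on a cube of side $\delta_0$ contributes $\lesssim\mathcal E_Q(f)$, because that cube contains $\lesssim1$ inputs. On $\mathcal G$ we obtain, for every $f$,

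$$
|\nu(\zeta f)|\lesssim\sqrt{N\delta_1^d}\sum_{Q\in\mathcal Q_{\delta_1}}\sup_Q|f|+\sum_{\delta_0\le\delta\le\delta_1}\sqrt{N\delta^d}\sum_{Q\in\mathcal Q_\delta}\mathcal E_Q(f). \tag{14}
$$

For $\phi\in\mathcal F_s$, there are polynomial maps $P_Q$ of degree at most two, with uniformly bounded derivatives on $Q$, such that

$$
\sum_{Q\in\mathcal Q_\delta}|Q|\,e_Q\lesssim\delta^s\quad(\delta\ge\delta_0),\qquad e_Q=\sup_Q|\phi-P_Q|. \tag{15}
$$

For $s=1$ use constants, and for $s=3$ use Taylor polynomials. For $s=3/2$ use affine maps with the mean Jacobian. Then $e_Q\le\sqrt d\,\delta\operatorname{osc}(\phi,Q)$, and (4) applies.

The derivatives of $K$, viewed as multilinear forms, are bounded independently of the dimension. Hence the derivatives of order $d+1$ of $y\mapsto K((P_Q(y)-\phi(x))/h)$ are $O(h^{-d-1})$ on $Q$. The same is true of $K_x^M$. Therefore

$$
\mathcal E_Q(f_x)\le e_Q/h+C(\delta/h)^{d+1}.
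$$

A cube of side at most $h$ meets $\mathcal B(x,R)$ only for $x$ in a set of volume $\lesssim h^d$. Integrating (14) over $x$ and using (15), we get

$$
\int_E\frac{|\nu(\zeta f_x)|}k\,dx\lesssim\frac\theta{\sqrt{N\delta_1^d}}+\sum_{\delta_0\le\delta\le\delta_1}\frac{\delta^s/h+(\delta/h)^{d+1}}{\sqrt{N\delta^d}}.
$$

The first term equals $\theta\gamma^{-d/2}k^{-1/2}$. The sum has $O(\log N)$ terms. The first part of each is a power of $\delta$, so it is bounded by the sum of its values at $N^{-1/d}$ and at $h$. These values are $N^{-s/d}/h$ and $h^{s-1}k^{-1/2}$. The second part is at most $\gamma k^{-1/2}$. This proves Lemma B.1.

For the corollary, take $\eta\equiv1/2$ and $\epsilon_i=2Y_i-1$. The proof of (15) did not use the lower Lipschitz bound, so it applies to every scalar ReLU network $f$. Then (14) with $\delta_1=1$ gives, on $\mathcal G$,

$$
\frac1N\Big|\sum_i\epsilon_if(X_i)\Big|\lesssim N^{-1/2}+\sum_{\delta\ge\delta_0}\frac{\delta^{3/2}}{\sqrt{N\delta^d}}\lesssim N^{-3/(2d)},
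$$

since $d\ge3$. The networks are uniformly bounded on $\mathcal X$, so the complement of $\mathcal G$ contributes $O(1/N)$. ∎

## C Lower Bounds

For $s\in\{1,3/2\}$ we use the embeddings

$$
\phi(x)=x+f(x)e_1,\qquad f=\rho\sum_Qa_Q\chi_Q,\qquad\rho=c_0\delta^s,\qquad|a_Q|\le1. \tag{16}
$$

For $s=1$ and small $c_0$, these maps belong to $\mathcal F_1$. For $s=3/2$, Proposition 3.2 gives members of $\mathcal F_{3/2}$ within $N^{-3}$ of them. This replacement changes $A_\phi$ by $O(1/N)$, so we may compute with (16). We will use the expansion

$$
|K(u+te_1)-K(u)-t\,\partial_1K(u)|\le Ct^2e^{-|u|^2/4}\qquad(|t|\le2). \tag{17}
$$

By (6) and (8), on $\mathcal G$ we also have

$$
|\hat\eta_\phi-\eta|\ge c|A_\phi|,\qquad|T_\phi|\ge c\sqrt k\,|A_\phi|. \tag{18}
$$

### C.1 An Embedding That Uses the Labels

Let $\delta=1/\lfloor N^{1/d}\rfloor$. If $X_i$ is the only training input in $Q$, set $a_Q=Y_i\sin(X_{i1}/h)$. Otherwise set $a_Q=0$. This rule uses no knowledge of the distribution.

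Fix an interior point $x$. Since $\rho/h\to0$, (17) gives

$$
A_\phi(x)-A_{\rm id}(x)=\frac1{kh}\sum_i(Y_i-\eta(x))\big(f(X_i)-f(x)\big)\,\partial_1K\Big(\frac{X_i-x}h\Big)+O_P(\rho^2/h^2).
$$

The part containing $f(x)$ is $(\rho/h)\,O_P(h+k^{-1/2})$, because $|f(x)|\le\rho$. Write the other part as $(\rho/h)G(x)$.

Resampling one observation changes the contributions to $G(x)$ of at most two cubes $Q$. Each changes by at most $2k^{-1}\sup_{y\in Q}|\partial_1K((y-x)/h)|$. The Efron–Stein inequality gives $\operatorname{Var}G(x)\le CNh^d/k^2=C/k$.

Let $F$ be the $\mathbb Z^d$-periodic extension of $\chi$, and let $\pi_N(y)$ be the probability that $N-1$ inputs all miss the cube containing $y$. Then

$$
\mathbb E\,G(x)=h^{-d}\int_{\mathcal X}\eta(y)(1-\eta(x))\,\pi_N(y)\,F(y/\delta)\sin(y_1/h)\,\partial_1K\Big(\frac{y-x}h\Big)p(y)\,dy .
$$

We have $\pi_N\to e^{-p}$ uniformly. Since $\delta/h\to0$, replacing $F$ by its mean $\int\chi$ costs $o(1)$. Moreover,

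$$
\int\sin(t+u_1)\,\partial_1K(u)\,du=-(2\pi)^{d/2}e^{-1/2}\cos t.
$$

Consequently,

$$
A_\phi(x)=A_{\rm id}(x)-\frac\rho h\big(w(x)\cos(x_1/h)+o_P(1)\big), \tag{19}
$$

where $w=(2\pi)^{d/2}e^{-1/2}\,\eta(1-\eta)\,pe^{-p}\int\chi$ is bounded away from zero.

**Proof of Theorem 4.1, part 3.** Since $\kappa<4/(d+4)$, we have $A_{\rm id}(x)=O_P(h^2+k^{-1/2})=O_P(k^{-1/2})$. Since $\kappa>2(s-1)/(d-2)$, we have $\sqrt k\,\rho/h\to\infty$. The set where $|\cos(x_1/h)|\le\varepsilon$ has volume at most $C\varepsilon$. By (18), (19), Fubini's theorem and dominated convergence, the expected volume of $\{|T_\phi|\le z\}$ tends to zero. Absolute continuity transfers this to $\mathbb P_{\rm test}$. ∎

**Proof of the lower bound in Corollary 3.3.** Use the same grid and $s=3/2$. Set $a_Q=\epsilon_i$ if $X_i$ is alone in $Q$, and $a_Q=0$ otherwise. Then

$$
\mathbb E\frac1N\sum_i\epsilon_if(X_i)=\rho\int_{\mathcal X}\pi_N(y)F(y/\delta)p(y)\,dy\ge cN^{-3/(2d)}.
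$$

Since $f(0)=0$, Proposition 3.2 shows that $f$ is a uniform limit of the admissible networks $\tilde f-\tilde f(0)$. ∎

### C.2 An Embedding That Creates Bias

Take $p\equiv1$ and $\eta(x)=1/4+x_1^2/2$. Away from the boundary, $b_{\rm id}$ is of exact order $h^2$.

For $s\in\{1,3/2\}$, use (16) with $\delta=h$ and all $a_Q=1$. By (17), at distance at least $R$ from the boundary,

$$
b_\phi(x)=\rho\,x_1H(x/h)+O(h^2+\rho^2/h),\qquad H(t)=\int\big(F(t)-F(t+u)\big)u_1^2K(u)\,du .
$$

The function $H$ is continuous and periodic, and it is positive at a maximum point of $F$. Also $h^2=o(\rho)$ and $\rho^2/h\le c_0\rho$. Choose $c_0$ small, and take $\phi=\mathrm{id}$ when $s=3$. For each $s$, we obtain a deterministic embedding with

$$
|b_\phi|\ge ch^{\bar s}\quad\text{on a set of volume at least }c. \tag{20}
$$

For a deterministic embedding, $A_\phi(x)$ has mean $b_\phi(x)$ and variance $O(1/k)$.

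**Proof of Theorem 4.1, part 2.** Suppose first that $\kappa>2\bar s/(d+2\bar s)$. Then $\sqrt k\,h^{\bar s}\to\infty$. By (18) and (20), $|T_\phi|$ diverges on a set of volume bounded away from zero, which contradicts (1). Otherwise, $\kappa>\kappa_s$ forces $s\in\{1,3/2\}$ and

$$
\frac{2(s-1)}{d-2}<\kappa\le\frac{2s}{d+2s}<\frac4{d+4},
$$

so part 3 applies. ∎

**Proof of the lower bound in Theorem 4.2.** Keep the distribution of this subsection, and put $\mathcal A=\mathbb E\sup_{\phi\in\mathcal F_s}\|A_\phi\|_1$. We bound $\mathcal A$ from below by each term of $r_N$.

- By (20) and Jensen's inequality, $\mathcal A\ge ch^{\bar s}$.
- We have $\mathbb E|A_{\rm id}|\ge\frac12\mathbb E|A_{\rm id}-b_{\rm id}|$. The central limit theorem then gives $\mathcal A\ge ck^{-1/2}$.
- For $s\in\{1,3/2\}$, (19) gives $2\mathcal A\ge\mathbb E\|A_\phi-A_{\rm id}\|_1\ge cN^{-s/d}/h$. For $s=3$, this term is at most $h^2$ and is already covered.

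Thus $\mathcal A\ge cr_N$. Since $|A_\phi|\le N/k$, the complement of $\mathcal G$ contributes at most $1/k=o(r_N)$ to $\mathcal A$. The first inequality in (18) completes the proof. ∎
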